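# Uniform inference and minimax rates in unconditional regression for multivariate quantiles, M-quantiles and expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merlo, Petrella, Salvati and Tzavidis proved root-$n$ normality for an estimator of unconditional partial effects on multivariate M-quantiles. Their theorem fixes the level, the direction and Huber's constant, assumes a linear regression, and uses the population Jacobian. We remove these restrictions. With an estimated Jacobian, we obtain a linear representation that is uniform in all three indices, from quantiles to expectiles, for both a least squares and a nonparametric estimator. It contains an additional term, whose variance diverges for bivariate quantiles. In that case root-$n$ estimation is impossible in the local minimax sense. The minimax rate is $\sqrt{\log n/n}$ at a point, where we find the exact constant, and $\log n/\sqrt n$ along a contour. We also construct simultaneous confidence bands and justify inference after cross-validation of Huber's constant.

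*Keywords:* Bahadur Representation, Confidence Band, Local Asymptotic Minimaxity, M-estimation, RIF Regression

## 1 Introduction

Policy questions often concern the response of a population quantile to a shift in the covariates. Firpo et al. (2009) answer them by regressing the Recentered Influence Function (RIF) on those covariates. For a scalar outcome the RIF contains a density, so their estimator and the debiased estimator of Sasaki et al. (2022) converge at nonparametric rates. Kato and Sasaki (2026) obtain the root-$n$ rate and uniform bands for a scalar outcome under a linear quantile regression model.

For a $p$-dimensional outcome, Merlo et al. (2023), henceforth MPST, combine RIF regression with the M-quantiles of Kokic et al. (2002). Huber's constant $c$ connects quantiles ($c=0$) to expectiles ($c=\infty$). Their main result, Theorem 3, gives root-$n$ normality of the least squares estimator of the Unconditional M-Quantile Partial Effect (UMQPE) at a fixed level, direction and constant. The related theory for M-extremiles (Merlo et al., 2026) also fixes these indices.

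In the multivariate RIF, the density is replaced by a Jacobian matrix $M(\theta)$. The theorem of MPST accounts for the estimation of $\theta$, but not of the function $M$. Work on the spatial median suggests that this matters. Bose and Chaudhuri (1993) estimate its dispersion matrix at the root-$n$ rate when $p\ge3$, and at every slower polynomial rate when $p=2$.

This paper makes three contributions.

1. We expand the feasible estimator uniformly in the level, the direction and $c\in[0,\infty]$, with or without linearity. A root-$n$ functional central limit theorem follows when $p\ge3$ or $c$ stays away from zero (Theorem 2).
2. We determine what is attainable in the remaining case, which includes the bivariate quantiles used in the application of MPST. For a density of smoothness $s$, the optimal asymptotic variance for a quantile effect is $\sigma^2\log n/\{(2s+2)n\}$, with $\sigma^2$ explicit. The optimal rate along a contour is $\log n/\sqrt n$ (Theorem 3).
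3. We give simultaneous bands, including for bivariate quantile contours (Theorem 4). We also treat the cross-validated constant, which MPST leave open.

A logarithmic rate with a smoothness-dependent constant also occurs in Wicksell's problem (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998). Perturbing a density by a truncated singular kernel is an idea from that literature. Our nonparametric estimator uses the average derivative score of Newey and Stoker (1993) and cross-fitting as in Chernozhukov et al. (2018).

Section 2 fixes notation. Section 3 gives the estimators and the main results, Section 4 applies them to cross-validation, and Section 5 concludes. The theorems are proved in the Supplementary Materials below.

## 2 Notation and preliminary results

Let $(Y,X)\in\mathbb R^p\times\mathbb R^k$, $p\ge2$, have law $P$. Write $f(y)$ and $f(y\mid x)$ for the marginal and conditional densities of $Y$. Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_q$ for the $L^q(P)$ norm.

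A level $\tau\in(0,1)$ and a unit direction $u$ enter only through $v=(1-2\tau)u$. The full index is $t=(v,c)$, with $|v|<1$ and $c$ in the compact interval $[0,\infty]$. For $r\ne0$ and $e=r/|r|$, set

$$
g_t(r)=\omega_c(|r|)(1-v'e)\,r,\qquad \omega_c(\rho)=\frac{1\vee c}{\rho\vee c},\qquad \omega_\infty=1 .
$$

Up to a constant factor that affects none of the targets, this is the score $\eta_\delta\Psi$ of MPST with their standing choice $\delta=1$. We take $\eta_1(\varphi)=1-(1-2\tau)\cos\varphi$ on both half-spaces, as their univariate reduction requires. The derivative of $g_t$ is almost everywhere

$$
J_t(r)=\omega_c(|r|)\Big\{(1-v'e)\big(I-ee'1\{|r|\ge c\}\big)-ev'(I-ee')\Big\}. \tag{1}
$$

Put $g_t(0)=0$ and $J_t(0)=0$. Note that $J_{(v,0)}$ is homogeneous of degree $-1$, and that

$$
|J_t(r)|\le C\{1+(|r|\vee c)^{-1}\}. \tag{2}
$$

Let $\Lambda(\theta,t)=\mathbb E g_t(Y-\theta)$ and $M(\theta,t)=\mathbb E J_t(Y-\theta)$. The M-quantile $\theta_t$ solves $\Lambda(\theta,t)=0$. With $M_t=M(\theta_t,t)$, its influence function is $IF_t=M_t^{-1}g_t(Y-\theta_t)$, and $RIF_t=\theta_t+IF_t$. Our target is the $p\times k$ matrix

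$$
\alpha_t=M_t^{-1}B(\theta_t,t),\qquad B(\theta,t)=\mathbb E[g_t(Y-\theta)\ell(X)'], \tag{3}
$$

in one of two versions.

* **Least squares (LS).** Here $\ell(x)=\Omega^{-1}x$ with $\Omega=\mathbb E XX'$. Then $\alpha_t$ is the projection coefficient of $IF_t$ on $X$. Its slopes are the UMQPE under the linearity assumption of MPST.
* **Nonparametric (NP).** Here $\ell=-\nabla\log f_X$, where $f_X$ is the density of $X$. Integration by parts (Lemma 3) gives $\alpha_t=\mathbb E\,\nabla_x\mathbb E[RIF_t\mid X]$. This is the UMQPE with no linearity assumption.

## 3 Methodology

Fix a compact set $T$ of indices, possibly a single point. Put $\bar v=\max_T|v|$, $\underline c=\min_Tc$ and $\bar c=1\vee\max_Tc$, and let

$$
T_0=\{|v|\le\bar v\}\times[\underline c,\bar c],\qquad G(y)=1+\min(|y|,\bar c).
$$

We call the problem *singular* if $p=2$ and $\underline c=0$, and *regular* otherwise.

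### 3.1 Estimation

Since $J_t$ is unbounded at $c=0$, we place a vanishing floor under Huber's constant. Choose $h=h_n$ with

$$
h=n^{-1/2+o(1)},\qquad \sqrt n\,h/\log^2n\to\infty. \tag{4}
$$

Any positive multiple of $n^{-1/2}\log^3n$ will do. Write $t\vee h=(v,c\vee h)$. For fixed $c>0$ the floor is eventually inactive.

Let $\hat\theta_t$ be any measurably chosen root of $\mathbb P_ng_{t\vee h}(Y-\theta)=0$, and define

$$
\hat M_t=\mathbb P_nJ_{t\vee h}(Y-\hat\theta_t),\qquad \hat B_t=\hat B(\hat\theta_t,t\vee h),\qquad \hat\alpha_t=\hat M_t^{-1}\hat B_t .
$$

In the LS version, $\hat B$ and its influence function are

$$
\hat B(\theta,t)=\mathbb P_n[g_t(Y-\theta)X'](\mathbb P_nXX')^{-1},\qquad b_{\theta,t}=\{g_t(Y-\theta)-B(\theta,t)X\}X'\Omega^{-1}.
$$

In the NP version, let $\mu_{\theta,t}(x)=\int g_t(y-\theta)f(y\mid x)\,dy$. Split the sample into a fixed number of consecutive folds of nearly equal size. For each fold, compute estimates $\hat f(y\mid x)$ and $\hat\ell$ from the other folds, and obtain $\hat\mu_{\theta,t}$ by substituting $\hat f$. With gradients taken under the integral sign, set

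$$
\begin{aligned}
\hat B(\theta,t)&=\mathbb P_n\big[\nabla\hat\mu_{\theta,t}(X)+\{g_t(Y-\theta)-\hat\mu_{\theta,t}(X)\}\hat\ell(X)'\big],\\
b_{\theta,t}&=\nabla\mu_{\theta,t}(X)+\{g_t(Y-\theta)-\mu_{\theta,t}(X)\}\ell(X)'-B(\theta,t).
\end{aligned}
$$

### 3.2 Asymptotic properties

For a function $q(y,x)$, write $N_q(x)=\int G(y)(|q|+|\nabla_xq|)\,dy$. We work under these conditions.

**(A1)** The observations are i.i.d. with law $P$.

**(A2)** The marginal density $f$ is continuous. In the singular case it is locally Hölder of some positive order. If $\underline c<\bar c=\infty$, then $|y|^{p-1}f(y)\to0$ as $|y|\to\infty$.

**(A3)** For each $t\in T$, the root $\theta_t$ is unique and $M_t$ is nonsingular.

**(A4, LS)** $\Omega$ is nonsingular and $\mathbb E[G(Y)^2(1+|X|^2)+|X|^4]<\infty$.

**(A4, NP)** The functions $f_X(x)$, $f(y\mid x)$ and $\hat f(y\mid x)$ are $C^1$ in $x\in\mathbb R^k$. The functions $G$, $\ell$ and $N_{f(\cdot\mid\cdot)}$ belong to $L^4(P)$. For each fold and each compact $K\subset\mathbb R^p$,

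$$
\|N_{\hat f-f}\|_4+\|\hat\ell-\ell\|_4=o_p(1),\qquad \sup_{K\times T_0}\|\hat\mu_{\theta,t}-\mu_{\theta,t}\|_2\,\|\hat\ell-\ell\|_2=o_p(n^{-1/2}).
$$

MPST require $f$ only to be locally bounded. However, their statement presupposes an identified $\theta_t$, a regression coefficient differentiable in $\theta$, and a finite covariance matrix. Conditions A2–A4 supply these. We also weaken positive definiteness of $M_t$ to nonsingularity, which is a generic property.

**Remark 1.** We have $\Lambda(\theta,t)=\Gamma_c(\theta)\{R_c(\theta)-v\}$. Here $\Gamma_c(\theta)=\mathbb E[\omega_c(|r|)|r|ee']$, with $r=Y-\theta$, is positive definite, and $R_c=\Gamma_c^{-1}\Lambda(\cdot,(0,c))$ is $C^1$ by Lemma 1. The roots are thus the solutions of $R_c(\theta)=v$, and $M=-\Gamma_c\,\partial_\theta R_c$ at a root. By Sard's theorem, for each $c$ and almost every $v$, $M$ is nonsingular at every root. It also follows that $v\mapsto\theta_{(v,c)}$ is injective.

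We begin with the M-quantile itself.

**Theorem 1.** *Under A1–A4, $\sup_{t\in T}|\sqrt n(\hat\theta_t-\theta_t)-\mathbb G_nIF_t|=o_p(1)$.*

Let $\dot\alpha_t[z]$ be the derivative of $\theta\mapsto M(\theta,t)^{-1}B(\theta,t)$ at $\theta_t$ in the direction $z$. Define

$$
S_{t,h}=M_t^{-1}b_{\theta_t,t}+\dot\alpha_t[IF_t]-M_t^{-1}\big\{J_{t\vee h}(Y-\theta_t)-M(\theta_t,t\vee h)\big\}\alpha_t, \tag{5}
$$

and $S_t=S_{t,0}$. Fix a $p\times k$ contrast matrix $A$. When $p=2$, put

$$
\kappa_t(r)=-\langle A,M_t^{-1}J_{(v,0)}(r)\alpha_t\rangle,\qquad I_t=\int_{|e|=1}\kappa_t(e)^2\,de,\qquad \sigma_t^2=f(\theta_t)I_t,
$$

where $de$ is arc length. At $c=0$ we have $\mathbb E\kappa_t(Y-\theta_t)=-\langle A,\alpha_t\rangle$. Hence $\sigma_t>0$ for every nonzero quantile effect at a point of positive density.

**Theorem 2.** *Under A1–A4, in both the LS and the NP version,*

$$
\sup_{t\in T}\big|\sqrt n(\hat\alpha_t-\alpha_t)-\mathbb G_nS_{t,h}\big|=o_p(1). \tag{6}
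$$

*(a) In the regular case, $\sqrt n\,\mathrm{vec}(\hat\alpha_t-\alpha_t)$ converges weakly in $\ell^\infty(T)^{pk}$. The limit is a continuous centered Gaussian process with covariance $\mathbb E[\mathrm{vec}(S_{t_1})\mathrm{vec}(S_{t_2})']$.*

*(b) In the singular case, $\sup_T|\hat\alpha_t-\alpha_t|=O_p(\log n/\sqrt n)$. If $t_n=(v_n,c_n)\to t_0=(v,0)$ in $T$, then*

$$
\sqrt{\frac{n}{\log\{1/(c_n\vee h)\}}}\;\langle A,\hat\alpha_{t_n}-\alpha_{t_n}\rangle\Rightarrow\mathcal N(0,\sigma_{t_0}^2).
$$

*In particular, $\sqrt{n/\log n}\,\langle A,\hat\alpha_{t_0}-\alpha_{t_0}\rangle\Rightarrow\mathcal N(0,\sigma_{t_0}^2/2)$.*

**Remark 2.** In the LS version, the first two terms of (5) form the influence function of MPST. Their variance is bounded on $T$. For $p=2$, the variance of $\langle A,S_{(v,c)}\rangle$ is $(\sigma_{t_0}^2+o(1))\log(1/c)$ as $c\downarrow0$, by (10) below. Omitting the third term can therefore understate the variance by an arbitrarily large factor, even at a fixed $c>0$.

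We next show that no estimator avoids the logarithms. Let $p=2$, $t_0=(v,0)\in T$ and $s>0$. Write $C^s$ for the Hölder class with $\lceil s\rceil-1$ derivatives.

**(A5)** The density $f$ is $C^s$ near $\theta_{t_0}$, $\sigma_{t_0}>0$, and $\mathbb E[\operatorname{ess\,inf}_{|y-\theta_{t_0}|\le\rho}f(y\mid X)]\to f(\theta_{t_0})$ as $\rho\downarrow0$.

The last requirement holds, for example, if $f(y\mid x)$ is bounded and continuous in $y$. Consider the neighborhoods

$$
\mathcal P_\varepsilon=\{Q\ll P:\ |dQ/dP-1|\le\varepsilon,\ \|f_Q-f\|_{C^s}\le\varepsilon\},
$$

where $f_Q$ is the density of $Y$ under $Q$. For small $\varepsilon$, the target $\alpha_t(Q)$ is well defined by Lemma 2.

For $t_n=(v,c_n)\in T$ with $c_n\to0$, put

$$
a_n=c_n\vee n^{-1/(2s+2)},\qquad L_n=\log(1/a_n),\qquad d=\lceil s\rceil .
$$

We improve $\hat\alpha$ by Richardson extrapolation in Huber's constant. Let $w_1,\dots,w_{d+1}$ solve $\sum_lw_ll^j=(c_n/a_n)^j$ for $0\le j\le d$, and set

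$$
\tilde J=\sum_{l=1}^{d+1}w_lJ_{(v,la_n)},\qquad \tilde\alpha=\{\mathbb P_n\tilde J(Y-\hat\theta_{t_n})\}^{-1}\hat B_{t_n}.
$$

**Theorem 3.** *Let $p=2$ and let A1–A5 hold in the LS version. Infima below range over all estimators.*

*(a) Let the loss $W\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $Z$ be standard normal. Then*

$$
\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\ \inf_{\check\alpha}\sup_{Q\in\mathcal P_\varepsilon}\mathbb E_QW\Big(\sqrt{n/L_n}\,\langle A,\check\alpha-\alpha_{t_n}(Q)\rangle\Big)=\mathbb EW(\sigma_{t_0}Z).
$$

*The same holds with $\limsup$, and $\tilde\alpha$ attains the bound.*

*(b) For small $\varepsilon>0$, $\sup_T|\hat\alpha_t-\alpha_t(Q)|=O_p(\log n/\sqrt n)$ uniformly over $Q\in\mathcal P_\varepsilon$. If $T\cap\{c=0\}$ contains a nonconstant continuous path starting at $t_0$, then for some $C_0>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\check\alpha}\sup_{Q\in\mathcal P_\varepsilon}Q^n\Big(\sup_{t\in T}|\langle A,\check\alpha_t-\alpha_t(Q)\rangle|\ge C_0\frac{\log n}{\sqrt n}\Big)\ge\frac12 .
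$$

For quantiles, $L_n=\log n/(2s+2)$, so $\tilde\alpha$ divides the asymptotic variance of $\hat\alpha$ by $s+1$.

The laws used in both lower bounds preserve the law of $X$, so those bounds also hold for the NP target. The laws used in (a) further preserve $\theta_{t_n}$ and $\mathbb E[g_{t_n}(Y-\theta_{t_n})\mid X]$. Thus, if $P$ satisfies the linear RIF model of MPST at $t_n$, the bound holds within that model.

For inference we use half-sampling (Hartigan, 1969), which avoids estimating $\dot\alpha_t$. Draw i.i.d. symmetric signs $\xi_i$, independent of the data. Compute $\hat\alpha^*_t$ from the observations with $\xi_i=1$, keeping the same $h$. For $\beta\in(0,1)$, let $\hat q$ be the conditional $(1-\beta)$-quantile of $\sup_T|\langle A,\hat\alpha_t^*-\hat\alpha_t\rangle|$ given the data.

**Theorem 4.** *Let A1–A4 hold, together with one of the following:*

*(i) the problem is regular and $\max_T\mathrm{Var}\langle A,S_t\rangle>0$;*

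*(ii) $p=2$, $T\subset\{c=0\}$ and $\min_T\sigma_t>0$.*

*Then $\Pr\big(|\langle A,\hat\alpha_t-\alpha_t\rangle|\le\hat q\text{ for all }t\in T\big)\to1-\beta$.*

## 4 Application to the cross-validated tuning constant

MPST select $\hat c$ from a data-dependent grid in $[0.1,\infty)$ by minimizing

$$
CV(c)=\frac1n\sum_j\sum_{i\in\mathcal I_j}|Y_i-\hat\theta^{(j)}_{(v,c)}|^2 .
$$

Here the $\mathcal I_j$ are a fixed number of folds, which we take of nearly equal size, and $\hat\theta^{(j)}$ omits fold $j$.

**Corollary 1.** *Let A1–A4 hold for $T=\{v\}\times[0.1,\infty]$.*

*(a) Under condition (i) of Theorem 4, the interval $\langle A,\hat\alpha_{(v,\hat c)}\rangle\pm\hat q$ covers $\langle A,\alpha_{(v,\hat c)}\rangle$ with asymptotic probability at least $1-\beta$. This holds for any selection rule with values in $[0.1,\infty]$.*

*(b) Suppose that $c\mapsto|\mathbb EY-\theta_{(v,c)}|$ has a unique minimizer $c_0\in[0.1,\infty]$, and that the grids contain points converging in probability to $c_0$. Then the cross-validated $\hat c$ converges in probability to $c_0$, and*

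$$
\sqrt n\,\mathrm{vec}(\hat\alpha_{(v,\hat c)}-\alpha_{(v,\hat c)})\Rightarrow\mathcal N\big(0,\mathrm{Var}\,\mathrm{vec}\,S_{(v,c_0)}\big).
$$

*Proof.* Part (a) follows from Theorem 4. Up to a term free of $c$, $CV(c)$ equals $\sum_j(|\mathcal I_j|/n)|\bar Y_j-\hat\theta^{(j)}_{(v,c)}|^2$, where $\bar Y_j$ is the fold mean. By Theorem 1 this converges uniformly in probability to the continuous function $|\mathbb EY-\theta_{(v,c)}|^2$. Hence $\hat c\to c_0$ in probability, and the equicontinuity in Theorem 2(a) gives the limit. ∎

## 5 Conclusions

Feasible unconditional regression for multivariate M-quantiles has a uniform root-$n$ theory, except near bivariate quantiles. There the Jacobian imposes an unavoidable logarithmic cost. The same half-sample bands are valid in the regular case and along bivariate quantile contours. We have not determined the exact minimax constant along a contour, and the estimator attaining the pointwise constant requires knowledge of $s$.

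## Supplementary Materials

### S1 Auxiliary results

Suprema are read in outer probability where needed. A class $\mathcal F$ with envelope $F$ is of *VC type* if its $L^2(Q)$ covering numbers at radius $\epsilon\|F\|_{Q,2}$ are at most $(C/\epsilon)^C$, for all $Q$ and $\epsilon\in(0,1)$. This property is preserved by sums and by multiplication by a fixed function. We use three known facts, entrywise for matrices.

**(E1)** A VC type class satisfies $\mathbb E\sup_{\mathcal F}|\mathbb G_n|\le C\|F\|_2$, and is Donsker if $\|F\|_2<\infty$ (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.5.2).

**(E2)** If its envelope is a constant $U$ and its members have $L^2$ norm at most $\sigma\le U$, then (Chernozhukov et al., 2014, Corollary 5.1)

$$
\mathbb E\sup_{\mathcal F}|\mathbb G_n|\le C\big\{\sigma\sqrt{\log(2U/\sigma)}+Un^{-1/2}\log(2U/\sigma)\big\}.
$$

**(E3)** Take $n$ i.i.d. centered vectors in $\mathbb R^N$, with coordinates bounded by $U\ge1$ and variances between two positive constants. On rectangles, the law of their normalized sum differs from the Gaussian law with the same covariance by at most $C\{U^2\log^5(Nn)/n\}^{1/4}$. Also, the maximum of $N$ jointly Gaussian variables with variances at least $\underline\sigma^2$ has density at most $(\sqrt{2\log N}+2)/\underline\sigma$ (Chernozhukov et al., 2023, Theorem 3.1 and Proposition 3.1 of the arXiv version).

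The entries of $g_t(y-\theta)$ and $J_t(y-\theta)$ are semialgebraic in $(y,\theta,v,c)$, with $c=\infty$ treated separately. They and their pairwise differences therefore form VC-subgraph classes (Stengle and Yukich, 1989). Any subclass is of VC type for any envelope, with constants depending only on $p$.

Below, $K$ is a closed ball. On $K\times T_0$ we have $|g_t(y-\theta)|\le CG(y)$.

**Lemma 1.** *The following hold on $K\times T_0$.*

*(i) As functions of $(\theta,t)$, $g_t(Y-\theta)$ is continuous in $L^2$ and $J_t(Y-\theta)$ is continuous in $L^{4/3}$. In the regular case the latter is continuous in $L^2$.*

*(ii) $\Lambda$, $B$ and $M$ are differentiable in $\theta$. They and their derivatives are jointly continuous, and $\partial_\theta\Lambda=-M$.*

*(iii) If $c\ge h$, then $\|J_t(Y-\theta)-J_t(Y-\vartheta)\|_1\le C|\theta-\vartheta|\log n$.*

*(iv) Replacing $t$ by $t\vee h$ changes $\Lambda$, $B$ and $M$ by $o(n^{-1/2})$, uniformly.*

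*Proof.* At each parameter value, both functions in (i) are almost surely continuous. The first is dominated by $CG$. By (2), the second is bounded in $L^q$ for every $q<p$, and is uniformly bounded if $\underline c>0$. Uniform integrability gives (i).

Almost surely $Y$ is not on the segment $[\theta,\theta+z]$, so

$$
g_t(Y-\theta-z)-g_t(Y-\theta)=-\int_0^1J_t(Y-\theta-\lambda z)z\,d\lambda .
$$

With (i) and $\ell\in L^4$, this proves (ii) for $\Lambda$ and $B$.

For $c>0$, (1) shows that the distributional derivative $\partial_jJ_t$ is the measure

$$
\nu_{t,j}(dr)=H_{t,j}(r)\,dr-\omega_c(c)(1-v'e)\,ee'e_j\,\varsigma_c(dr).
$$

Here $e_j$ is the $j$th coordinate of $e$, and $\varsigma_c$ is surface measure on $\{|r|=c\}$, absent if $c=\infty$. The pointwise derivative $H_{t,j}$ satisfies $|H_{t,j}(r)|\le C\omega_c(|r|)/|r|$. The origin contributes nothing, because $J_t$ is bounded and $p\ge2$.

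Against $f(\theta+r)$, the surface part has total variation $O(c^{p-2})$ for $c\le1$. By A2, this variation is bounded for $c\ge1$, and it tends to zero if $c\to\infty$. Hence

$$
\int f(\theta+r)\,|\nu_{t,j}|(dr)\le C\{1+\log_+(1/c)\}.
$$

Integrating along segments gives (iii), and also

$$
\partial_{\theta_j}M(\theta,t)=-\int f(\theta+r)\,\nu_{t,j}(dr). \tag{7}
$$

The right side is jointly continuous for $c>0$. For the $H$ part, use dominated convergence on $|r|\le1$, and boundedness of $H$ with $L^1$ continuity of translations on $|r|>1$. For the surface part, use A2.

If $p\ge3$, (7) extends continuously to $c=0$, since $|r|^{-2}$ is locally integrable and the surface part tends to zero.

If $p=2$ and $\underline c=0$, take a smooth compactly supported $\chi$ equal to one on the unit ball. Write $f(\theta+r)=f(\theta)\chi(r)+f_\theta(r)$. The first piece contributes $f(\theta)\int J_t\,\partial_j\chi$ to (7), which is continuous up to $c=0$. Near the origin $|f_\theta(r)|\le C|r|^\gamma$, where $\gamma>0$ is a Hölder exponent of $f$. So the second piece is dominated there by $C|r|^{\gamma-2}$, and its surface part is $O(c^\gamma)$. Again (7) extends continuously.

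Since $M$ is continuous by (i), the extension is its derivative at $c=0$. This proves (ii).

For (iv), let $c<h$. The function $g_{t\vee h}-g_t$ is bounded and supported in $|r|\le h$. Thus $\Lambda$ changes by $O(h^2)$ and, by Hölder's inequality, $B$ changes by $O(h^{3/2})$. The same function lies in $W^{1,1}$, so $\int(J_{t\vee h}-J_t)=0$. The change in $M$ is therefore at most

$$
C\int_{|r|\le h}|r|^{-1}|f(\theta+r)-f(\theta)|\,dr .
$$

This is $O(h^2)$ if $p\ge3$ and $O(h^{1+\gamma})$ if $p=2$. Now use (4). ∎

**Lemma 2.** *There is a ball $K$ with the following properties. With probability tending to one, all $\hat\theta_t$, $t\in T$, exist and lie in $K$. The map $t\mapsto\theta_t$ is continuous. If $|dQ/dP-1|\le\varepsilon$ with $\varepsilon$ small, then $\Lambda_Q(\cdot,t)=\mathbb E_Qg_t(Y-\cdot)$ has a unique root $\theta_t(Q)$, and on $K\times T$,*

$$
|\theta_t(Q)-\theta_t|\le C\varepsilon,\qquad |M_t(Q)^{-1}|\le C,\qquad |\theta-\theta_t(Q)|\le C|\Lambda_Q(\theta,t)|. \tag{8}
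$$

*The assertion about $\hat\theta_t$ holds uniformly over these $Q$.*

*Proof.* Let $|\theta|\ge R\ge2$. If $|y|\le|\theta|/2$, then $|g_t(y-\theta)|\ge1-\bar v$, and the cosine of its angle with $\theta$ is at most $-1/3$. Otherwise $|g_t(y-\theta)|\le6G(y)$. Hence

$$
\theta'g_t(y-\theta)/|\theta|\le-(1-\bar v)/3+7G(y)1\{|y|>R/2\}.
$$

For large $R$, the right side has mean at most $-(1-\bar v)/6$ under every $Q\le2P$. By Chebyshev's inequality, its sample mean is negative with probability tending to one, uniformly in $Q$. This confines the roots to $K=\{|\theta|\le R\}$, and Brouwer's theorem gives their existence. Compactness and uniqueness make $\theta_t$ continuous.

The function $\Lambda_Q-\Lambda$ and its $\theta$-derivative are $O(\varepsilon)$ on $K\times T$. By Lemma 1 and A3, the map $\theta\mapsto\theta+M_t^{-1}\Lambda_Q(\theta,t)$ is then a $1/2$-contraction of a ball about $\theta_t$ into itself. The radius can be chosen independently of $t$ and $Q$. On the rest of $K$, $|\Lambda_Q|$ is bounded away from zero. Uniqueness and (8) follow. ∎

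From now on $K$ is this ball.

**Lemma 3.** *The class $\{b_{\theta,t}\}$, indexed by $K\times T_0$, is centered, $L^2$-continuous and of VC type with a square integrable envelope. Uniformly on $K\times T_0$,*

$$
\hat B(\theta,t)=B(\theta,t)+\mathbb P_nb_{\theta,t}+o_p(n^{-1/2}).
$$

*Proof.* In the LS version, $\hat B-B=(\mathbb P_nb)\,\Omega(\mathbb P_nXX')^{-1}$, and $C(G|X|+|X|^2)$ is an envelope. The claims follow from (E1) and dominated convergence.

In the NP version, let $q$ be $f(y\mid x)$ or $(\hat f-f)(y\mid x)$. For $g=g_t(\cdot-\theta)$, put $m_g(x)=\int g(y)q(y,x)\,dy$. For almost every $y$, the function $qf_X$ and its gradient $(\nabla_xq-q\ell)f_X$ are integrable in $x$, so the gradient integrates to zero. Fubini's theorem gives

$$
\mathbb E\nabla m_g=\mathbb E[m_g\ell']. \tag{9}
$$

In particular $B=\mathbb E\nabla\mu$ and $\mathbb Eb=0$.

The class $\{m_g\}$ is of VC type with envelope $CN_q$. To see this, given a law $Q$ of $X$, set

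$$
\tilde Q(dy)=G(y)^{-1}\Big\{\int N_q(x)|q(y,x)|\,Q(dx)\Big\}dy .
$$

By Cauchy–Schwarz, $\|m_{g_1}-m_{g_2}\|_{Q,2}\le\|g_1-g_2\|_{\tilde Q,2}$, while $\tilde QG^2\le QN_q^2$. The same argument applies to $\{\nabla m_g\}$. With A4 and dominated convergence, this proves the assertions about $b$.

On one fold, put $D=\hat\mu-\mu$ and $\Delta=\hat\ell-\ell$. The summand of $\hat B$ minus $B+b$ equals

$$
(\nabla D-D\ell')+(g-\mu)\Delta'-D\Delta' .
$$

Condition on the other folds. By (9), the mean of this expression is $-\mathbb E[D\Delta']$, which is uniformly $o_p(n^{-1/2})$. The expressions form a VC type class with envelope

$$
C\big\{N_{\hat f-f}(1+|\ell|+|\Delta|)+(G+N_{f(\cdot\mid\cdot)})|\Delta|\big\},
$$

whose $L^2$ norm is $o_p(1)$. Apply (E1) and sum over the folds. ∎

**Lemma 4.** *In the suprema below, $\theta,\vartheta\in K$ and $t\in T_0$.*

*(i) $\sup|\mathbb G_nJ_{t\vee h}(Y-\theta)|=O_p(\log n)$.*

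*(ii) For each $R>0$, $\sup_{|\theta-\vartheta|\le R/\sqrt n}|\mathbb G_n\{J_{t\vee h}(Y-\theta)-J_{t\vee h}(Y-\vartheta)\}|=o_p(1)$.*

*(iii) If $p\ge3$, then $\lim_{\epsilon\downarrow0}\limsup_n\mathbb E\sup|\mathbb G_n(J_{t\vee h}-J_{t\vee\epsilon})(Y-\theta)|=0$.*

*Proof.* For (i), apply (E2) with $U=C/h$ and $\sigma^2=C\log n$, as (2) permits.

For (ii), the bound $C/h$ and Lemma 1(iii) allow $\sigma^2=CR\log n/(h\sqrt n)$. By (4), both $\sigma^2\log n$ and $\log n/(h\sqrt n)$ tend to zero, so (E2) gives the claim.

For (iii), telescope along $\epsilon_j=(2^{-j}\epsilon)\vee h$, stopping at $h$. The $j$th difference is bounded by $C/\epsilon_j$ and supported in $|y-\theta|\le\epsilon_j$. Its second moment is thus at most $C\epsilon_j$. Summing the bounds (E2) gives $C\sqrt{\epsilon\log(1/\epsilon)}+C\log n/(h\sqrt n)$. ∎

### S2 Proofs of the theorems

**Proof of Theorem 1.** The estimating equation, (E1) and Lemma 1(iv) give $\sup_T|\Lambda(\hat\theta_t,t)|=O_p(n^{-1/2})$. By (8), $\sup_T|\hat\theta_t-\theta_t|=O_p(n^{-1/2})$. The Donsker property and Lemma 1 now give, uniformly in $t$,

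$$
0=\sqrt n\,\mathbb P_ng_{t\vee h}(Y-\hat\theta_t)=\mathbb G_ng_t(Y-\theta_t)-M_t\sqrt n(\hat\theta_t-\theta_t)+o_p(1).\qquad∎
$$

**Proof of Theorem 2.** Write $B_t=B(\theta_t,t)$. Theorem 1 and Lemmas 1, 3 and 4(ii) give, uniformly on $T$,

$$
\begin{aligned}
\sqrt n(\hat B_t-B_t)&=\mathbb G_nb_{\theta_t,t}+\partial_\theta B(\theta_t,t)[\mathbb G_nIF_t]+o_p(1),\\
\sqrt n(\hat M_t-M_t)&=\mathbb G_nJ_{t\vee h}(Y-\theta_t)+\partial_\theta M(\theta_t,t)[\mathbb G_nIF_t]+o_p(1).
\end{aligned}
$$

Both are $O_p(\log n)$, by (E1) and Lemma 4(i). In the identity

$$
\hat\alpha_t-\alpha_t=\hat M_t^{-1}\{\hat B_t-B_t-(\hat M_t-M_t)\alpha_t\},
$$

replacing $\hat M_t^{-1}$ by $M_t^{-1}$ therefore costs $O_p(\log^2n/n)$. This proves (6) and the uniform rate in (b).

For fixed $\epsilon\in(0,1)$, the class $\{S_{t,\epsilon}\}$ is Donsker and $L^2$-continuous in $t$. Hence $\mathbb G_nS_{t,\epsilon}$ is asymptotically equicontinuous on $T$. This proves (a) if $\underline c>0$. If $p\ge3$, Lemma 4(iii) transfers the equicontinuity to $\mathbb G_nS_{t,h}$. The finite-dimensional distributions converge because $S_{t,h}\to S_t$ in $L^2$. This completes (a).

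For (b), put $a=c_n\vee h$. Up to terms bounded in $L^2$, $\langle A,S_{t_n,h}\rangle$ equals $\kappa_{t_n}(r)1\{a\le|r|\le1\}$ at $r=Y-\theta_{t_n}$. Indeed, on $|r|<a$ the Jacobian is $O(1/a)$, and that event has probability $O(a^2)$. The truncated variable has bounded mean. In polar coordinates its second moment is

$$
\int_a^1\int_{|e|=1}\kappa_{t_n}(e)^2f(\theta_{t_n}+\rho e)\,de\,\frac{d\rho}{\rho}=(\sigma_{t_0}^2+o(1))\log(1/a). \tag{10}
$$

The variable is bounded by $C/a=o(\sqrt n)$, so Lindeberg's theorem applies. ∎

**Proof of Theorem 3.**

*Upper bounds.* Every $Q\in\mathcal P_\varepsilon$ satisfies $Q\le2P$, and the densities $f_Q$ have uniformly bounded local Hölder norms. So the bounds in Lemma 1(iii)–(iv) and Lemma 4(i)–(ii) hold uniformly in $Q$. The functions $B_Q(\cdot,t)$ are uniformly Lipschitz. By (8) and (E1), the errors of $\hat\theta_t$ and $\hat B_t$ are $O_p(n^{-1/2})$, uniformly in $t$ and $Q$. Lemmas 1(iii)–(iv) and 4(i) then bound the error of $\hat M_t$ by $O_p(\log n/\sqrt n)$. This is the upper bound in (b).

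For (a), a diagonal argument reduces the claim to convergence in law under arbitrary $Q_n\in\mathcal P_{\varepsilon_n}$ with $\varepsilon_n\to0$. For $0\le c\le1$, scaling gives

$$
M_Q(\theta,(v,c))-M_Q(\theta,(v,0))=c\int_{|z|\le1}(J_{(v,1)}-J_{(v,0)})(z)\,f_Q(\theta+cz)\,dz .
$$

For $\theta$ near $\theta_{t_0}$ and small $c$, Taylor's theorem shows that this is a polynomial in $c$ of degree at most $d$, plus $O(c^{1+s})$. The weights $w_l$ are bounded and reproduce such polynomials.

If $c_n<a_n$, the bias of $\mathbb P_n\tilde J(Y-\theta)$ for $M_Q(\theta,t_n)$ is therefore $O(a_n^{1+s})=O(n^{-1/2})$. If $c_n=a_n$, then $\tilde J=J_{t_n}$ and there is no bias.

The analysis of (7) shows that $M_Q(\cdot,t)$ is Lipschitz, uniformly in $Q$ and $c\le1$. Also $a_n\ge h$ eventually, so Lemma 4(ii) applies to $\tilde J$. With all population quantities evaluated at $(t_n,Q_n)$, we obtain

$$
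\tilde\alpha-\alpha=-M^{-1}\{(\mathbb P_n-Q_n)\tilde J(Y-\theta)\}\alpha+O_p(n^{-1/2}).
$$

Here $\tilde J=J_{(v,0)}$ outside radius $(d+1)a_n$, and $|\tilde J|\le C/a_n=o(\sqrt n)$. The population quantities converge to their values at $(t_0,P)$, and $f_{Q_n}\to f$ uniformly. The calculation (10) and Lindeberg's theorem give the limit $\mathcal N(0,\sigma_{t_0}^2)$ at rate $\sqrt{n/L_n}$.

*A perturbation that changes only the Jacobian.* Fix a small $\rho_0\in(0,1)$ and put

$$
m(x)=\operatorname*{ess\,inf}_{|y-\theta_{t_0}|\le2\rho_0}f(y\mid x),\qquad \bar m=\mathbb Em(X)>0 .
$$

Take an index $t=(v,c)\in T$ with $|\theta_t-\theta_{t_0}|\le\rho_0$. Take positive radii with $c\le a$ and $8a\le\rho\le\rho_0$, and let $L=\log(\rho/a)$.

Choose a smooth function $\chi$, supported in $[a,\rho]$ and equal to one on $[2a,\rho/2]$, such that

$$
\int\chi(z)\,dz=0,\qquad |\chi^{(j)}(z)|\le C_jz^{-j}.
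$$

One obtains it from a cutoff by subtracting a bounded multiple of a bump on $[3\rho/4,\rho]$. Set $\phi(r)=\kappa_t(r)\chi(|r|)$. Let $Q_\lambda$ keep the law of $X$ and have conditional density

$$
f(y\mid x)+\lambda\,m(x)\,\phi(y-\theta_t).
$$

Since $\kappa_t$ has degree $-1$ and $\int\chi=0$, polar coordinates show that $\phi$ integrates to zero against every bounded function homogeneous of degree zero. On the support of $\phi$, both $1$ and $g_t$ are such functions. Thus $Q_\lambda$ preserves total mass and $\mathbb E[g_t(Y-\theta_t)\mid X]$. It therefore preserves $\theta_t$ and $B_t$, in both versions of (3).

Write $dQ_\lambda/dP=1+\lambda\psi$. Since $m(x)\le f(y\mid x)$ almost everywhere on the support of the perturbation,

$$
|\psi|\le C/a,\qquad \|f_{Q_\lambda}-f\|_{C^s}\le C|\lambda|a^{-1-s},\qquad P\psi^2\le\bar m\int\phi^2=\bar m\{I_tL+O(1)\}. \tag{11}
$$

Also $P[\psi\,\phi(Y-\theta_t)]=\bar m\int\phi^2$. As $f$ is locally bounded, Cauchy–Schwarz gives $P\psi^2\ge C^{-1}\int\phi^2$.

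Finally, $M_t(Q_\lambda)=M_t+\lambda\bar m\int J_{(v,0)}\phi$, and the integral is $O(L)$. Expanding the inverse gives, when $\lambda L\to0$,

$$
\langle A,\alpha_t(Q_\lambda)-\alpha_t\rangle=\lambda\bar m\{I_tL+O(1)\}+O(\lambda^2L^2). \tag{12}
$$

*Lower bound in (a).* Take $t=t_n$, $a=a_n$, $\rho=\rho_0$ and $\lambda=z/\sqrt{nL_n}$. Since $a_n^{-1-s}\le\sqrt n$, (11) shows that $Q_\lambda\in\mathcal P_\varepsilon$ eventually, for each fixed $z$.

Every subsequence has a further subsequence along which $P\psi^2/L_n\to\iota\in(0,\bar mI_{t_0}]$. Since $\sup|\lambda\psi|\to0$, Taylor's expansion and Lindeberg's theorem give, under $P$,

$$
\log\frac{dQ_\lambda^n}{dP^n}=zZ_n-\frac{z^2\iota}{2}+o_p(1),\qquad Z_n\Rightarrow\mathcal N(0,\iota).
$$

By (12), the change in the target, multiplied by $\sqrt{n/L_n}$, tends to $z\bar mI_{t_0}$.

In such an experiment, the Hájek–Le Cam theorem bounds the asymptotic minimax risk below by the expected loss of a centered normal variable. Its variance is the squared derivative of the target divided by the information (van der Vaart and Wellner, 1996, Theorem 3.11.5). Here that variance is $(\bar mI_{t_0})^2/\iota\ge\bar mI_{t_0}$. Letting $\rho_0\downarrow0$ and using A5 completes (a).

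*Lower bound in (b).* Stop the path while it is nonconstant and still satisfies $|\theta_t-\theta_{t_0}|\le\rho_0$ and $I_t\ge I_{t_0}/2$. By Remark 1, its image under $t\mapsto\theta_t$ is connected and is not a point.

Put $\rho=n^{-1/(8s+8)}$ and $a=\rho^2$, so that $L=\log(1/\rho)$. Choose $N\asymp1/\rho$ indices $t_j$ on the path with $|\theta_{t_j}-\theta_{t_0}|=3j\rho$. Let $Q_j$ be the perturbation at $t_j$ with $\lambda=z/\sqrt n$.

Since $a^{-1-s}=n^{1/4}$, all $Q_j$ eventually belong to $\mathcal P_\varepsilon$. Their scores $\psi_j$ are centered and have disjoint supports. Hence

$$
\chi^2\Big(N^{-1}\sum_jQ_j^n,\,P^n\Big)=N^{-2}\sum_j\{(1+\lambda^2P\psi_j^2)^n-1\}\le C\rho^{1-Cz^2},
$$

which tends to zero for a small fixed $z>0$.

By (12), the target under $Q_j$ differs at $t_j$ from the target under $P$ by at least $2C_0\log n/\sqrt n$, for some $C_0>0$. Let $E$ be the event that an estimator is uniformly within $C_0\log n/\sqrt n$ of the target under $P$. The estimator fails on $E^c$ under $P$, and on $E$ under every $Q_j$. Since

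$$
P^n(E^c)+N^{-1}\sum_jQ_j^n(E)\ge1-o(1),
$$

the claim follows. ∎

**Proof of Theorem 4.** Given the signs, the half-sample is i.i.d., of size $n^*=n/2+O_p(\sqrt n)$. Condition (4) holds for any sample sizes asymptotic to $n/2$, so Theorem 2 applies to it. Uniformly on $T$,

$$
\hat\alpha_t^*-\alpha_t=\frac{n}{2n^*}\,\mathbb P_n[(1+\xi)S_{t,h}]+o_p(n^{-1/2}).
$$

The average is $O_p(\log n/\sqrt n)$, so the factor $n/(2n^*)$ may be replaced by one. Subtracting the full-sample expansion (6) gives

$$
\sqrt n(\hat\alpha_t^*-\hat\alpha_t)=\mathbb G_n(\xi S_{t,h})+o_p(1).
$$

Let $V=\sqrt n\sup_T|\langle A,\hat\alpha_t-\alpha_t\rangle|$. Let $V^*$ and $V^{**}$ be its half-sample counterparts for independent sign sequences $\xi$ and $\tilde\xi$. We claim that, for some continuous distribution functions $F_n$ and uniformly in $x$,

$$
\begin{gathered}
\Pr(V\le x)=F_n(x)+o(1),\qquad \Pr(V^*\le x)=F_n(x)+o(1),\\
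\Pr(V^*\le x,\ V^{**}\le x)=F_n(x)^2+o(1).
\end{gathered}\tag{13}
$$

The families $S_{t,h}$, $\xi S_{t,h}$ and $\tilde\xi S_{t,h}$ have the same covariance and are mutually uncorrelated. In case (i), the proof of Theorem 2(a) gives joint convergence to three independent copies of the Gaussian limit. The supremum norm of a nonzero continuous centered Gaussian process has a continuous distribution, so (13) holds.

In case (ii), the first two terms of (5) form a VC type class with an envelope $F\in L^2$. Multiply them by $1\{F\le1/h\}$ and recenter. By (E1), this changes each of the three processes by $o_p(1)$, uniformly. The resulting scalar class is of VC type and bounded by $C/h$. By (10) and compactness, its variances are uniformly of exact order $\log n$.

This class has an $L^2$ net of radius $1/\log n$ and size at most $n^C$. By (E2), restriction to the net changes each supremum by $o_p(1)$.

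Stack the three vectors indexed by the net, divide by $\sqrt{\log n}$, and apply (E3). The approximation error is at most $C\{\log^4n/(nh^2)\}^{1/4}=o(1)$, and the three Gaussian blocks are independent. Let $F_n$ be the distribution function of the largest absolute coordinate of one block, in the original scale. The density bound in (E3) makes $F_n$ Lipschitz uniformly in $n$. The $o_p(1)$ errors are thus negligible, and (13) follows.

We finish with the two-copy argument of Hoeffding (1952). For $\gamma\in(0,1)$, (13) shows that $\Pr(V^*\le F_n^{-1}(\gamma)\mid\text{data})$ has mean tending to $\gamma$ and variance tending to zero. For small $\epsilon>0$, $\sqrt n\,\hat q$ therefore lies between $F_n^{-1}(1-\beta-\epsilon)$ and $F_n^{-1}(1-\beta+\epsilon)$ with probability tending to one. Apply the first relation in (13) and let $\epsilon\downarrow0$. ∎
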